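\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{\LARGE \bf Resilient Continuous-Time Consensus with ARC-P in Switching Networks: Tight Conditions for Uniform Convergence and for Intermittent Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Adversarial Robust Consensus Protocol (ARC-P) in continuous time when, at every instant, at most a fraction $f<1/2$ of each normal agent's in-neighbors are adversaries. Consensus is known to hold if the network has a dwell time and is eventually always $p$-fraction robust with $p>2f$. For each of the crash, malicious, and Byzantine models, and any given adversary set, we give a necessary and sufficient condition for uniform consensus under piecewise constant switching with no dwell time. We then consider networks in which each digraph of a given family is guaranteed only for a time $\mu_k$ in the $k$th unit interval, with $\mu_k$ nonincreasing unless the family has one member. Consensus holds in all such networks if and only if a combinatorial \emph{depth} $\ell$ of the family is finite and $\sum_k\mu_k^\ell=\infty$. For small $\mu_k$, the worst-case disagreement at time $K$ decays as $\exp(-\Theta(\sum_{k<K}\mu_k^\ell))$. If the guarantee is only $p$-fraction robustness with $p>2f$, the exact criterion for $N$ normal agents is $\sum_k\mu_k^{N-1}=\infty$.
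\end{abstract}

\section{\uppercase{Introduction}}
Networks of sensors and mobile robots must often agree on a common quantity while their links come and go and some of their members are compromised. A simple defense, which goes back to approximate agreement in distributed computing~\cite{Dolev}, is for each node to discard the most extreme values it receives. Its success depends on a form of local redundancy known as network robustness~\cite{ZS}. The continuous-time version of this defense is the Adversarial Robust Consensus Protocol (ARC-P)~\cite{HiCoNS,TCNS}.

LeBlanc, Zhang, Sundaram, and Koutsoukos~\cite{Source} analyzed ARC-P when at most a fraction $f$ of each normal node's in-neighbors are adversaries. They proved that $f$-fraction robustness is necessary in time-invariant networks and that $p$-fraction robustness with $p>2f$ is sufficient. Their sufficient condition extends to switching networks that have a dwell time and are robust at all late times. They asked for a tight condition under the crash, malicious, and Byzantine models.

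Time-invariant networks are by now well understood. For Byzantine adversaries in discrete time, what matters is the robustness of the subgraph of normal nodes~\cite{VTL,JSAC}. For malicious adversaries, a tight condition under a bound on their total number appears in~\cite{HiCoNS}. Angeli and Manfredi~\cite{AM} treat a given set of malicious agents in monotone time-invariant systems, using pairs of node sets sustained by disjoint groups of adversaries. Less is known under switching. Joint robustness~\cite{Wen} relaxes robustness at every instant in discrete time, but gives separate necessary and sufficient conditions for locally bounded malicious adversaries. The tight condition of~\cite{YI} concerns discrete-time leader-follower consensus.

In this paper, we obtain tight conditions for ARC-P with $f<1/2$ in switching networks, with solutions defined by convexifying the update at ties. First, for each threat model and adversary set, we characterize the piecewise constant switching signals that give consensus uniformly in the starting time (Theorem~\ref{T:uniform}). For periodic and stationary random switching, we also characterize ordinary consensus. On a fixed digraph our conditions are in substance those of~\cite{VTL,JSAC,AM}, and the crash and malicious models coincide. Under switching, all three models differ.

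Second, we allow the useful topologies to occupy a vanishing share $\mu_k$ of the $k$th unit interval. The rest of the signal is constrained only by the bound on the adversaries. For one guaranteed digraph, or for several with nonincreasing $\mu_k$, we determine exactly when consensus is assured, and we give matching bounds on the worst-case rate for small $\mu_k$ (Theorem~\ref{T:depth}). We also determine exactly on which sets of times the robustness hypothesis of~\cite{Source} is enough (Theorem~\ref{T:fraction}).

These results have antecedents without adversaries. Uniform consensus is tied to uniform joint connectivity in~\cite{Moreau,LFM}. Shi, Anderson, and Johansson~\cite{SAJ} give the sufficient condition $\sum_kP_k^{n-1}=\infty$ for $n$ nodes with nonincreasing update probabilities $P_k$. Cicolani, Continelli, and Pignotti~\cite{CCP} obtain consensus on rooted digraphs under decaying excitation, with a threshold set by the distance from the root. Series criteria governed by a depth are also familiar from simulated annealing~\cite{Hajek}. The shrinking sets in our sufficiency proofs are adapted from~\cite{Source}.

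\section{\uppercase{System Model and Problem Formulation}}
We use the model of~\cite{Source}. The node set $\cV=\{1,\dots,n\}$ consists of the normal agents $\cN=\{1,\dots,N\}$, with $N\geq2$, and the adversaries $\cA=\cV\setminus\cN$. Digraphs have no self-loops, and an edge $(j,i)$ means that $j$ conveys a value to $i$. Node $i$ has in-neighbor set $\cN_i^{\rm in}$ and in-degree $d_i$. We write $|\cdot|$ for both cardinality and Lebesgue measure.

\subsection{Normal Agent Dynamics}
Each normal agent is an integrator with state $x_i(t)\in\mathbb{R}$, which it conveys to its out-neighbors. Let $M(t)$ and $m(t)$ be the largest and smallest normal states, and let $\Psi=M-m$.

\subsection{Adversary Model}
\subsubsection{Threat Model}
All adversaries are omniscient. A \emph{Byzantine} adversary conveys an arbitrary continuous function of time to each node. A \emph{malicious} adversary must use the same function for all nodes. A \emph{crash} adversary has an arbitrary initial state, behaves normally up to a finite time of its choice, and then keeps its state constant. We let $t_*$ be the last crash time, with $t_*=0$ if there are no crash adversaries.

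\subsubsection{Scope of Threats}
Fix $f\in[0,1/2)$ and put $F_i=\lfloor fd_i\rfloor$. A digraph is \emph{admissible} if $|\cN_i^{\rm in}\cap\cA|\leq F_i$ for all $i\in\cN$. A \emph{network} is a right-continuous, piecewise constant signal $\cD(t)$, $t\geq0$, of admissible digraphs, with finitely many switches in each bounded interval. This is the $f$-fraction local model. No dwell time is assumed.

The normal agents do not know $\cA$. We state conditions for a given $\cA$; resilience to a class of adversary sets amounts to the condition for each set in the class.

\subsection{Resilient Asymptotic Consensus}
An \emph{execution} consists of adversary trajectories allowed by the threat model and a corresponding solution for the normal agents on $[0,\infty)$, from any initial state.

\begin{definition}[CTRAC]
\textbf{Continuous-time resilient asymptotic consensus} (CTRAC) is achieved if, in every execution, the normal states stay in $[m(0),M(0)]$ and converge to a common limit. It is \textbf{uniform} if, in addition, for each $\epsilon>0$ there is $T>0$ such that $\Psi(s+T)\leq\epsilon\Psi(s)$ in every execution and for every $s\geq t_*$.
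\end{definition}

\section{\uppercase{Resilient Consensus Algorithm}}
Fix piecewise continuous weights $w_{(j,i)}(t)\in[\alpha,\beta]$, where $\alpha>0$, and let $B=\beta n$. Our theorems hold for every such choice of weights.

Under ARC-P with parameter $f$, node $i$ discards the $F_i$ largest received values above $x_i$ and the $F_i$ smallest below $x_i$, or all of them on a side that has fewer. It applies the linear consensus update to the rest. Sort the received values as $v_1\leq\dots\leq v_{d_i}$, let $w_k$ be the weight of the edge carrying $v_k$, and write $y^+=\max\{y,0\}$. The update is
\begin{equation}\label{E:arcp}
\dot x_i=\sum_{k=1}^{d_i-F_i}w_k(v_k-x_i)^+-\sum_{k=F_i+1}^{d_i}w_k(x_i-v_k)^+ .
\end{equation}

With unequal weights, the right-hand side can depend on how ties are sorted. A \emph{solution} is therefore a locally absolutely continuous trajectory for which, at almost every time, each $\dot x_i$ lies in the convex hull of the values of (\ref{E:arcp}) over the valid sortings. This includes all Carath\'eodory solutions for any tie-breaking rule. If each node weights its in-neighbors equally, then (\ref{E:arcp}) is Lipschitz and this is the usual unique solution.

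\section{\uppercase{Fractional Robustness, Splits, and Depth}}
For $0<p\leq1$, a digraph is \emph{$p$-fraction robust}~\cite{Source} if, of any two disjoint nonempty node sets, one contains a node $i$ with $d_i>0$ and at least $\lceil pd_i\rceil$ in-neighbors outside that set. This property does not distinguish the threat models. To do so, we record which adversaries can support each of two disagreeing groups.

Given $\cS\subseteq\cN$ and $\cA'\subseteq\cA$, a node $i\in\cS$ is \emph{exposed relative to $(\cS,\cA')$} in a digraph if
\[
|\cN_i^{\rm in}\setminus(\cS\cup\cA')|>F_i .
\]

\begin{definition}[Split]
A \textbf{split} consists of disjoint nonempty sets $\cS_1,\cS_2\subset\cN$ and, for each admissible digraph $G$, sets of \textbf{allies} $\cA_1^G,\cA_2^G\subseteq\cA$, subject to the following rule.
\begin{itemize}
\item Byzantine model: $\cA_1^G=\cA_2^G=\cA$.
\item Malicious model: $\cA_2^G=\cA\setminus\cA_1^G$.
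\item Crash model: $\cA_2^G=\cA\setminus\cA_1^G$, and these sets do not depend on $G$.
\end{itemize}
The split is \textbf{open} in $G$ if, for some $q\in\{1,2\}$, a node is exposed relative to $(\cS_q,\cA_q^G)$ in $G$. Otherwise it is \textbf{closed} in $G$. For a network and $0\leq s<t\leq\infty$, let
\[
\rho(s,t)=\min_{\text{splits}}\big|\{\tau\in[s,t)\colon\text{the split is open in }\cD(\tau)\}\big| .
\]
\end{definition}

The next notion counts the rounds of a threshold contagion process of the kind studied in~\cite{Morris}.

\begin{definition}[Depth]
Let $\cG$ be a nonempty family of admissible digraphs. For a split, set $\cS_q^0=\cS_q$. Obtain $\cS_q^{r+1}$ from $\cS_q^r$ by deleting every node that is exposed relative to $(\cS_q^r,\cA_q^G)$ in some $G\in\cG$. The \textbf{depth} $\ell(\cG)$ is the least $r$ such that, for every split, $\cS_1^r$ or $\cS_2^r$ is empty. It is $\infty$ if there is no such $r$.
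\end{definition}

Both $\rho$ and $\ell$ depend on the threat model through the meaning of a split.

\begin{lemma}\label{L:graph}
Under each threat model:

(a) $\ell(\cG)<\infty$ if and only if every split is open in some member of $\cG$, and then $1\leq\ell(\cG)\leq N-1$.

(b) Every split is open in every admissible $p$-fraction robust digraph with $p>2f$.
\end{lemma}
\begin{proof}
(a) A split that is closed in all members loses no nodes. Suppose there is no such split. While $\cS_1^r$ and $\cS_2^r$ are nonempty, they form a split with the original allies, so a node is deleted. After $N-1$ deletions at most one node remains.

(b) Some node $i$ of some $\cS_q$ has at least $pd_i>2F_i$ in-neighbors outside $\cS_q$, and at most $F_i$ of them are adversaries.
\end{proof}

The converse of (b) fails by a wide margin. By Stiebitz's theorem~\cite{Stiebitz}, an undirected graph of minimum degree at least $2k+1$ can be partitioned into two nonempty sets that each induce minimum degree at least $k$. A $d$-regular undirected graph is thus $p$-fraction robust only if $p\leq\frac12+\frac1d$. On such graphs the sufficient condition of~\cite{Source} requires $f<\frac14+\frac1{2d}$. Finite depth has no such limitation.

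\begin{proposition}\label{P:expander}
Let $\gamma=1-2f$ in the crash and malicious models, and $\gamma=1-3f$ in the Byzantine model, and assume $\gamma>0$. Let $G$ be an admissible $d$-regular undirected graph, $d\geq1$, and let $P$ be its adjacency matrix divided by $d$. Suppose $P$ has norm $\lambda\leq\gamma^{3/2}/3$ on the vectors with zero sum. Then, with $\kappa=4\lambda^2/\gamma^2$,
\[
\ell(\{G\})\leq1+\log n/\log(1/\kappa).
\]
\end{proposition}
\begin{proof}
We use the standard expander mixing argument. If $X\subseteq\cV$ has density $\tau=|X|/n$, then $\|P1_X-\tau1_{\cV}\|_2^2\leq\lambda^2\tau(1-\tau)n$. For $b>\tau$, the nodes with at least $bd$ neighbors in $X$ therefore have density at most
\begin{equation}\label{E:mix}
\lambda^2\tau(1-\tau)/(b-\tau)^2 .
\end{equation}

Fix a split. We claim that one of the sets $\cS_q\cup\cA_q^G$ has density $\tau\leq1-f-\gamma/4$. In the crash and malicious models these sets are disjoint, so one has $\tau\leq1/2$, which suffices. In the Byzantine model, let $\xi=N/n$. Admissibility gives
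\[
(1-f)\xi\leq1_{\cN}^{\mathsf T}P1_{\cN}/n\leq\xi^2+\lambda\xi ,
\]
so $\xi\geq1-f-\lambda$. The smaller set has $\tau\leq1-\xi/2$, and hence $1-f-\tau\geq(\gamma-\lambda)/2\geq\gamma/4$.

For this $q$, (\ref{E:mix}) with $b=1-f$ shows that $\cS_q^1$ has density at most $\kappa<\gamma/2$. Each node of $\cS_q^{r+1}$ has at least $(1-2f)d\geq\gamma d$ neighbors in $\cS_q^r$. By (\ref{E:mix}) with $b=\gamma$ and induction, $\cS_q^r$ has density at most $\kappa^r$. It is empty once $\kappa^r<1/n$.
\end{proof}

Nonbipartite Ramanujan graphs have $\lambda\leq2/\sqrt d$, and infinite families exist for arbitrarily large $d$~\cite{LPS}. Bounded degree and logarithmic depth are therefore possible, simultaneously for all $f$-fraction local adversary sets, whenever $f<1/2$ (crash or malicious) or $f<1/3$ (Byzantine).

\section{\uppercase{Resilient Consensus Analysis}}
Throughout this section, the normal agents use ARC-P with parameter $f\in[0,1/2)$, and one of the three threat models is fixed. Differential inequalities hold almost everywhere. We repeatedly use the following fact: the maximum of finitely many locally absolutely continuous functions is again such a function, and almost everywhere its derivative equals that of every function attaining it. We begin with safety.

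\begin{lemma}\label{L:basic}
Let $i\in\cN$, $\theta\in\mathbb{R}$, and $\eta\geq0$.

(a) If $x_i\leq\theta$ and at most $F_i$ in-neighbors convey values above $\theta$ to $i$, then $\dot x_i\leq B(\theta-x_i)$.

(b) If $\theta\leq m$ and more than $F_i$ in-neighbors convey values at least $\theta+\eta$ to $i$, then $\dot x_i\geq\alpha\eta-B(x_i-\theta)$.

The mirror statements, obtained by negating all values, also hold. In particular,
\begin{equation}\label{E:safe}
B(m-x_i)\leq\dot x_i\leq B(M-x_i).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to consider one sorting. In (a), $v_k\leq\theta$ for $k\leq d_i-F_i$, which bounds the first sum in (\ref{E:arcp}). In (b), $v_{d_i-F_i}\geq\theta+\eta$, so the first sum is at least $\alpha\eta-\alpha(x_i-\theta)$. Only adversaries can convey values below $\theta$, so $v_{F_i+1}\geq\theta$, and the second sum is at most $\beta(n-1)(x_i-\theta)$. Finally, (\ref{E:safe}) is (a) with $\theta=M$, together with its mirror.
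\end{proof}

As in~\cite[Lemma~1]{Source}, (\ref{E:safe}) makes $M$ nonincreasing and $m$ nondecreasing. Thus $\Psi$ has a limit $\Psi(\infty)$, and CTRAC means that this limit is zero in every execution.

We also record an existence statement. A differential inclusion with an upper semicontinuous right-hand side and nonempty compact convex values has local solutions, forward and backward in time~\cite{Filippov}. For fixed continuous adversary trajectories, our inclusion has this form between discontinuities of the topology and weights. It has linear growth by (\ref{E:safe}). Hence \emph{any normal state can be prescribed at any time $s$}: some solution on $[0,\infty)$ passes through it.

\subsection{Necessary Condition}
The adversaries \emph{play} a split at time $t$ if those in $\cA_1^{\cD(t)}$ convey $0$ to $\cS_1$ and those in $\cA_2^{\cD(t)}$ convey $1$ to $\cS_2$. Byzantine adversaries can play a split at all times using constant values. So can crash adversaries that crash at time $0$. Malicious adversaries may have to change values when the topology switches. By interpolating on short intervals before the switches, they can play outside a set of arbitrarily small total measure.

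\begin{theorem}\label{T:necessary}
For every network, $0\leq s<t\leq\infty$, and $\epsilon>0$, there is an execution with $t_*=0$, $\Psi(s)=1$, and
\[
\Psi(t)\geq1-2B(\rho(s,t)+\epsilon).
\]
Consequently, CTRAC requires $\rho(0,\infty)=\infty$.
\end{theorem}
\begin{proof}
Let the adversaries play a split attaining $\rho(s,t)$, outside a set of measure at most $\epsilon$. Prescribe $x_i(s)=0$ on $\cS_1$ and $x_i(s)=1$ on $\cN\setminus\cS_1$. After time $s$ the normal states lie in $[0,1]$.

Let $u=\max_{i\in\cS_1}x_i$. When the split is played and closed, each $i\in\cS_1$ receives at most $F_i$ values above $u$, so $\dot u\leq0$ by Lemma~\ref{L:basic}(a). At other times $\dot u\leq B$. Thus $u\leq B(\rho(s,t)+\epsilon)$ on $[s,t)$. The same bound holds for $1-\min_{i\in\cS_2}x_i$, which proves the inequality.

If $\rho(0,\infty)<\infty$, then $\rho(s,\infty)\to0$ as $s\to\infty$. Taking $s$ large and $\epsilon$ small gives $\Psi(\infty)>0$.
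\end{proof}

\subsection{Sufficient Condition}
Fix an execution and a time $s\geq t_*$ with $\Psi(s)>0$. Since ARC-P commutes with increasing affine changes of the values, we may \emph{normalize at $s$} so that $m(s)=0$ and $M(s)=1$. For $t\geq s$ and $i\in\cN$, define
\[
z_i^1(t)=e^{B(t-s)}x_i(t),\quad z_i^2(t)=e^{B(t-s)}(1-x_i(t)).
\]
By (\ref{E:safe}), these functions are nonnegative and nondecreasing.

Call $\cS\subseteq\cN$ a \emph{$(q,\eta)$-cover} at time $t$ if $z_j^q(t)\geq\eta$ for all $j\in\cN\setminus\cS$. A cover remains one at later times and for smaller $\eta$. The sets
\begin{equation}\label{E:start}
\cS_1=\{i\in\cN\colon x_i(s)<\tfrac12\},\quad\cS_2=\cN\setminus\cS_1
\end{equation}
are nonempty, and $\cS_q$ is a $(q,\frac12)$-cover at time $s$. If the empty set is a $(q,\eta)$-cover at time $t$ for either $q$, then
\begin{equation}\label{E:empty}
\Psi(t)\leq1-\eta e^{-B(t-s)} .
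\end{equation}

In the Byzantine model, let $\cA_1(t)=\cA_2(t)=\cA$. Otherwise, let $\cA_1(t)$ be the set of adversaries whose value is below $\frac12$, and let $\cA_2(t)=\cA\setminus\cA_1(t)$. In the crash model these sets are constant for $t\geq s$.

\begin{lemma}\label{L:spread}
Let $\cS$ be a $(q,\eta)$-cover at time $t'\geq s$, with $0\leq\eta\leq\frac12$. Suppose $i\in\cS$ is exposed relative to $(\cS,\cA_q(t))$ in $\cD(t)$ for a set of times $t\in[t',t'']$ of measure at least $\delta$. Then $z_i^q(t'')\geq\alpha\eta\delta$.
\end{lemma}
\begin{proof}
Take $q=1$; the other case is its mirror. For $t\geq t'$, every node outside $\cS\cup\cA_1(t)$ conveys at least $\eta e^{-B(t-s)}$. When $i$ is exposed, Lemma~\ref{L:basic}(b) with $\theta=0$ gives $\dot z_i^1\geq\alpha\eta$. At other times $\dot z_i^1\geq0$. Integration completes the proof.
\end{proof}

\begin{lemma}\label{L:contract}
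For any times $t_*\leq t_0<\dots<t_{N-1}$, every execution satisfies $\Psi(t_{N-1})\leq(1-\zeta)\Psi(t_0)$, where
\[
\zeta=\frac{e^{-B(t_{N-1}-t_0)}}{2}\prod_{r=1}^{N-1}\min\Big\{1,\frac{\alpha\rho(t_{r-1},t_r)}{N}\Big\}.
\]
\end{lemma}
\begin{proof}
We may assume $\zeta>0$ and $\Psi(t_0)>0$. Normalize at $t_0$, and start from (\ref{E:start}) with $\eta=\frac12$. Suppose that at time $t_{r-1}$ we have disjoint nonempty $(q,\eta)$-covers $\cS_q$, $q=1,2$.

We claim that the times $t\in[t_{r-1},t_r]$ at which a node is exposed relative to some $(\cS_q,\cA_q(t))$ have measure at least $\rho(t_{r-1},t_r)$. In the Byzantine and crash models, the constant sets $\cA_q(t)$ are the allies of a split, so this is the definition of $\rho$. In the malicious model, complete $\cS_1,\cS_2$ to a split by choosing, for each $G$, allies that close it in $G$ whenever such allies exist. When this split is open, every choice of allies leaves a node exposed. This includes the choice $\cA_1(t),\cA_2(t)$, and the claim follows.

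One node is therefore exposed for a time at least $\rho(t_{r-1},t_r)/N$. Delete it from its set and multiply $\eta$ by $\min\{1,\alpha\rho(t_{r-1},t_r)/N\}$. By Lemma~\ref{L:spread}, the resulting sets are covers at time $t_r$. Within $N-1$ steps one of them is empty, and (\ref{E:empty}) applies at time $t_{N-1}$.
\end{proof}

\begin{theorem}\label{T:uniform}
Under the $f$-fraction local crash, malicious, or Byzantine model, the following are equivalent for every network.

(i) ARC-P achieves uniform CTRAC.

(ii) There are $T,\delta>0$ with $\rho(s,s+T)\geq\delta$ for all $s\geq0$.

(iii) There are $c,C>0$ with $\Psi(t)\leq Ce^{-c(t-s)}\Psi(s)$ for all executions and all $t\geq s\geq t_*$.
\end{theorem}
\begin{proof}
Assume (i), and choose $T$ so that $\Psi(s+T)\leq\Psi(s)/2$. Theorem~\ref{T:necessary} then forces $\rho(s,s+T)\geq1/(4B)$, which is (ii). Under (ii), Lemma~\ref{L:contract} with $t_r=s+rT$ contracts $\Psi$ by a fixed factor over each interval of length $(N-1)T$ after $t_*$. Since $\Psi$ is nonincreasing, (iii) follows. Clearly (iii) implies (i).
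\end{proof}

By Lemma~\ref{L:graph}(b), a network that is $p$-fraction robust with $p>2f$ for all $t\geq t'$ satisfies (ii) with $T=t'+1$ and $\delta=1$. Theorems 2 and 3 of~\cite{Source} follow, with an exponential rate and without the dwell time.

\begin{corollary}\label{C:periodic}
A time-invariant or periodic network achieves CTRAC if and only if every split is open at some time. The same equivalence holds for almost every realization of a random network whose law is invariant under a time shift $T>0$.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{T:necessary}. For sufficiency we treat the random case, which contains the others. By the Poincar\'e recurrence theorem, almost every realization in a given event returns to that event under infinitely many shifts by multiples of $T$. We apply this to countably many events.

If every split is open at some time, then $\rho(0,kT)>1/k$ for some integer $k$, by right continuity and the finiteness of the set of splits. Recurrence then gives $\rho(s,t)\to\infty$ as $t\to\infty$, for every $s$. So there are multiples $0=t_0<\dots<t_{N-1}$ of $T$ with $\rho(t_{r-1},t_r)\geq1$ for all $r$. This pattern also recurs at arbitrarily late times, and Lemma~\ref{L:contract} gives $\Psi(\infty)=0$ in every execution.
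\end{proof}

\begin{example}[The three models differ]
Let $f=1/3$, $\cN=\{1,2,3,4\}$, and $\cA=\{5\}$. Start with edges in both directions between $1$ and $2$ and between $3$ and $4$. Add $(3,1),(5,1)$ to form $G_1$, or add $(1,3),(5,3)$ to form $G_2$. The nodes of in-degree one force any split closed in both digraphs to have $\cS_1=\{1,2\}$ and $\cS_2=\{3,4\}$, up to order. Such a split is closed in $G_q$ exactly when $5\in\cA_q^{G_q}$. Periodic alternation of $G_1$ and $G_2$ thus tolerates a crash adversary but not a malicious one.

Next take the complete digraph with $n=6$, $|\cA|=2$, and $f=2/5$. A Byzantine split into two pairs is closed. In a malicious split, some $\cS_q\cup\cA_q^G$ has at most three nodes, so the split is open. This network tolerates malicious adversaries but not Byzantine ones.
\end{example}

\begin{remark}
Theorems~\ref{T:necessary} and~\ref{T:uniform} and Corollary~\ref{C:periodic} use only that $F_i\leq d_i$ is determined by the digraph and bounds the number of adversarial in-neighbors. With $F_i=\min\{F,d_i\}$, they also hold for ARC-P with parameter $F$ in the $F$-local model, where each normal node has at most $F$ adversarial in-neighbors.
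\end{remark}

\subsection{Intermittently Robust Networks}
Without uniformity or recurrence, the switching signal alone does not decide CTRAC.

\begin{example}
Take three normal nodes, no adversaries, and all weights equal to $w$. In cycle $k\geq1$, the only edge is $(1,2)$ for time $1$, then $(3,2)$ for time $\log(k+1)$, then $(2,3)$ for time $1$. The order $0=x_1\leq x_2\leq x_3$ is preserved. Under this order, cycle $k$ multiplies $x_3$ by $1-\theta_k(k+1)^{-w}$, where $(1-e^{-w})^2\leq\theta_k\leq1-e^{-w}$. By linearity, CTRAC holds exactly when $w\leq1$.
\end{example}

We therefore ask which guarantees on the signal ensure CTRAC, whatever happens during the remaining time. Let $\cG$ be a nonempty family of admissible digraphs, and let $\mu_k\in[0,1/|\cG|]$ for $k=0,1,\dots$. A network is \emph{$(\cG,\mu)$-persistent} if
\[
|\{t\in[k,k+1)\colon\cD(t)=G\}|\geq\mu_k
\]
for all $G\in\cG$ and all $k$. If $\ell(\cG)=\infty$, then every network that uses only members of $\cG$ fails, by Lemma~\ref{L:graph}(a) and Theorem~\ref{T:necessary}. Otherwise the depth is the exact exponent.

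\begin{theorem}\label{T:depth}
Under the $f$-fraction local crash, malicious, or Byzantine model, suppose $\ell=\ell(\cG)<\infty$. Assume that $|\cG|=1$ or that $\mu_k$ is nonincreasing. There are $c,C,\mu_*>0$, depending only on $n,\alpha,\beta$, with the following properties.

(a) In every $(\cG,\mu)$-persistent network, every execution satisfies, for all integers $K\geq k_0\geq t_*$,
\[
\Psi(K)\leq C\exp\Big(-c\sum_{k=k_0}^{K-1}\mu_k^\ell\Big)\Psi(k_0).
\]

(b) If $\mu_k\leq\mu_*$ for all $k\geq k_0$, then some $(\cG,\mu)$-persistent network has an execution with $t_*=0$, $\Psi(k_0)=1$, and, for all integers $K\geq k_0$,
\[
\Psi(K)\geq\exp\Big(-C\sum_{k=k_0}^{K-1}\mu_k^\ell\Big).
\]

In particular, ARC-P achieves CTRAC in every $(\cG,\mu)$-persistent network if and only if $\sum_k\mu_k^\ell=\infty$.
\end{theorem}

The main work is in (b), which we prepare first. By the definition of depth, some split has $\cS_1^{\ell-1}$ and $\cS_2^{\ell-1}$ both nonempty. Enlarging $\cS_2$ can only enlarge each $\cS_2^r$, so we may assume $\cS_2=\cN\setminus\cS_1$. Choose \emph{hubs} $h_q\in\cS_q^{\ell-1}$. Let $H$ be the digraph with edges $(h_q,i)$ for $i\in\cS_q\setminus\{h_q\}$ and $q=1,2$. It is admissible, and no values are discarded in it.

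The idea is that $H$ draws each group back to its hub. Outside influence must cross $\ell$ layers to move a hub, and it is attenuated at each layer. Set
\[
\Lambda=\frac{8Be^{\alpha}}{1-e^{-\alpha}},\qquad\nu_*=\frac1{6\Lambda}<1 .
\]

\begin{lemma}\label{L:slow}
Let $k_0\geq0$ be an integer, and let $\Omega\subseteq[k_0,\infty)$ satisfy $\nu_k:=|\Omega\cap[k,k+1)|\leq\nu_*$ for all $k\geq k_0$. Suppose that on $\Omega$ we have $\cD(t)\in\cG$ and the adversaries play the above split, while $\cD(t)=H$ on $[k_0,\infty)\setminus\Omega$. If $x_i(k_0)=0$ on $\cS_1$ and $x_i(k_0)=1$ on $\cS_2$, then for all integers $K\geq k_0$,
\[
\Psi(K)\geq\exp\Big(-6B\Lambda^{\ell-1}\sum_{k=k_0}^{K-1}\nu_k^\ell\Big).
\]
\end{lemma}
\begin{proof}
Let $g=x_{h_2}-x_{h_1}$ and $y_{-1}=\Psi$. For $0\leq r<\ell$, define
\[
y_r=\max\Big\{\max_{i\in\cS_1^r}(x_i-m),\ \max_{i\in\cS_2^r}(M-x_i)\Big\}.
\]
Then $0\leq y_r\leq y_{r-1}$ and $y_r(k_0)=0$. Also $g(k_0)=1$ and $g\leq\Psi\leq g+2y_0$. We work on the maximal interval $[k_0,\bar t)$ on which $y_0<g$.

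First consider a time in $\Omega$. Let $i\in\cS_1^r$ and $\theta=m+y_{r-1}$, so that $x_i\leq\theta$. At most $F_i$ in-neighbors convey values above $\theta$ to $i$. For $r=0$ this holds because $\theta=M$. For $r\geq1$, node $i$ is not exposed relative to $(\cS_1^{r-1},\cA_1^{\cD(t)})$, the states in $\cS_1^{r-1}$ are at most $\theta$, and the allies convey $0\leq\theta$. Lemma~\ref{L:basic}(a) gives $\dot x_i\leq By_{r-1}$. Likewise, $\dot x_i\geq-By_{r-1}$ for $i\in\cS_2^r$. Since $\dot m\geq0\geq\dot M$,
\begin{equation}\label{E:on}
\dot y_r\leq By_{r-1},\quad\dot g\geq-2By_{\ell-2}\quad\text{on }\Omega .
\end{equation}

Next consider a time outside $\Omega$. The hubs are at rest, and $x_{h_1}<x_{h_2}$. A node attaining $m$ either is $h_1$ or follows a hub whose state is at least $x_{h_1}$. In both cases $\dot m\geq\alpha(x_{h_1}-m)$. A node $i$ with the largest state in $\cS_1^r$ has $x_i\geq x_{h_1}$, so $\dot x_i\leq-\alpha(x_i-x_{h_1})$. Hence $\dot x_i-\dot m\leq-\alpha(x_i-m)$. Together with the mirror argument, this gives
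\begin{equation}\label{E:off}
\dot y_r\leq-\alpha y_r,\quad\dot g=0\quad\text{outside }\Omega .
\end{equation}

Now let $b_r=y_r/g$, so that $b_r\leq b_{r-1}\leq3$ for $0\leq r<\ell$. On $\Omega$, (\ref{E:on}) gives
\[
\dot b_r\leq Bb_{r-1}+2Bb_{\ell-2}b_r\leq7Bb_{r-1}.
\]
Using $\alpha b_r\leq Bb_{r-1}$ and (\ref{E:off}), we obtain on $[k_0,\bar t)$
\begin{align}
\dot b_r&\leq-\alpha b_r+8B\,1_\Omega\,b_{r-1},\label{E:cascade}\\
\dot g/g&\geq-2B\,1_\Omega\,b_{\ell-2}.\label{E:gap}
\end{align}
For integers $k\in[k_0,\bar t)$, let $a_r(k)$ be the supremum of $b_r$ on $[k,k+1)\cap[k_0,\bar t)$. Integrating (\ref{E:cascade}) from $b_r(k_0)=0$ yields
\begin{equation}\label{E:conv}
a_r(k)\leq8Be^\alpha\sum_{j=k_0}^ke^{-\alpha(k-j)}\nu_j\,a_{r-1}(j).
\end{equation}
In particular, $b_0\leq3\Lambda\nu_*=\frac12$. Moreover, $g\geq e^{-6B(t-k_0)}$ by (\ref{E:gap}). If $\bar t$ were finite, continuity would give $y_0(\bar t)\leq g(\bar t)/2<g(\bar t)$, contradicting maximality. So $\bar t=\infty$.

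Finally, take sequence norms over $k_0\leq k<K$. The kernel in (\ref{E:conv}) has sum $\Lambda$. For $0\leq r\leq\ell-2$, H\"older's inequality and Young's convolution inequality give
\begin{align*}
\|\nu a_r\|_{\ell/(r+2)}&\leq\|\nu\|_\ell\,\|a_r\|_{\ell/(r+1)}\\
&\leq\Lambda\|\nu\|_\ell\,\|\nu a_{r-1}\|_{\ell/(r+1)} .
\end{align*}
Starting from $\|\nu a_{-1}\|_\ell\leq3\|\nu\|_\ell$, we get
\[
\|\nu a_{\ell-2}\|_1\leq3\Lambda^{\ell-1}\|\nu\|_\ell^\ell .
\]
By (\ref{E:gap}), $\log g(K)\geq-2B\|\nu a_{\ell-2}\|_1$. Since $\Psi\geq g$, the result follows.
\end{proof}

\begin{proof}(Theorem~\ref{T:depth}.)
For given $n$ there are finitely many values of $\ell$, $|\cG|$, and $|\cA|$, so the constants may be allowed to depend on them.

(a) Normalize at an integer $s\geq t_*$ with $\Psi(s)>0$. The pair $(\cA_1(t),\cA_2(t))$ takes at most $Q=2^{|\cA|}$ values. In each window $[k,k+1)$ with $k\geq s$, each $G\in\cG$ therefore occurs together with one value of this pair for a time at least $\mu_k/Q$. Choose such a value for each $G$, and call this assignment the \emph{type} of the window. There are at most $Q^{|\cG|}$ types. Each type, together with the sets (\ref{E:start}), extends to a split of the threat model. In the crash model this is because the pair is constant.

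If $|\cG|=1$, put $L=1$. Divide $[s,s+1)$ into $\ell$ consecutive intervals that share equally the time spent in $G$ with its chosen pair. Otherwise, put $L=\ell Q^{|\cG|}$ and select $\ell$ windows of the same type in $[s,s+L)$. In both cases we obtain one split and successive intervals $J_1,\dots,J_\ell$ in $[s,s+L)$. In each $J_r$, every $G\in\cG$ occurs with $\cA_q(t)=\cA_q^G$, $q=1,2$, for a time at least
\[
\delta=\mu_{s+L-1}/(Q\ell).
\]

Let $\eta_r=\frac12(\min\{\alpha,1\}\delta)^r$. By induction, $\cS_q^r$ is a $(q,\eta_r)$-cover at the end of $J_r$. Indeed, nodes outside $\cS_q^{r-1}$ keep their earlier bound, and Lemma~\ref{L:spread} applies on $J_r$ to every node of $\cS_q^{r-1}\setminus\cS_q^r$. One of $\cS_1^\ell,\cS_2^\ell$ is empty, so (\ref{E:empty}) gives
\[
\Psi(s+L)\leq(1-c'\mu_{s+L-1}^\ell)\Psi(s)
\]
for a constant $c'>0$. This also holds if $\Psi(s)=0$.

Apply this bound to the successive full blocks of $L$ windows in $[k_0,K)$. For $L=1$ this proves (a). If $\mu_k$ is nonincreasing, each term $\mu_k^\ell$ after the first block is at most the last term of the preceding block. The last terms of the full blocks thus sum to at least $L^{-1}\sum_{k=k_0}^{K-1}\mu_k^\ell-1$, and (a) follows.

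(b) Take $\mu_*\leq\nu_*/|\cG|$. In each window $k\geq k_0$, give each $G\in\cG$ a half-open interval of length $\mu_k$. Separate these intervals from each other and from the ends of the window by gaps, and use $H$ in the gaps. Before $k_0$, use any schedule that meets the guarantee. The adversaries can play the split on all the assigned intervals after $k_0$, since malicious adversaries can change their values continuously in the gaps. Prescribe the state at $k_0$ and apply Lemma~\ref{L:slow} with $\nu_k=|\cG|\mu_k$.

If $\sum_k\mu_k^\ell=\infty$, then (a) gives CTRAC. Otherwise $\mu_k\to0$, so (b) applies for large $k_0$ and gives $\Psi(\infty)>0$.
\end{proof}

For example, if $\mu_k=(k+1)^{-a}/|\cG|$ with $a\geq0$, then CTRAC is guaranteed exactly when $a\leq1/\ell$. For a small constant duty cycle $\mu$, the worst-case exponential rate has order $\mu^\ell$.

We now return to the hypothesis of~\cite{Source} and determine how much of the time it must hold. Here the robust topology may itself switch freely, and no monotonicity is needed.

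\begin{theorem}\label{T:fraction}
Let $2f<p\leq1$, and let $\Omega\subseteq[0,\infty)$ be a locally finite union of intervals of the form $[a,b)$. Under the $f$-fraction local crash, malicious, or Byzantine model, ARC-P achieves CTRAC in every network that is $p$-fraction robust at all times in $\Omega$ if and only if
\[
\sum_{k=0}^\infty\big|\Omega\cap[k,k+1)\big|^{N-1}=\infty .
\]
\end{theorem}
\begin{proof}
Write $\mu_k=|\Omega\cap[k,k+1)|$. By Lemma~\ref{L:graph}(b), such a network has $\rho(s,t)\geq|\Omega\cap[s,t)|$. For $k\geq t_*$, divide $[k,k+1)$ into $N-1$ intervals that meet $\Omega$ in equal measure. Lemma~\ref{L:contract} gives
\[
\Psi(k+1)\leq\Big(1-\frac{e^{-B}}2\min\Big\{1,\frac{\alpha\mu_k}{N^2}\Big\}^{N-1}\Big)\Psi(k).
\]
Divergence of the series therefore implies CTRAC.

For the converse, let $G$ be the directed path $1\to2\to\dots\to n$. It is admissible because the normal nodes come first. Of two disjoint nonempty sets, one omits node $1$, and the first node of that set has its only in-neighbor outside it. So $G$ is $p$-fraction robust.

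For $\cS_1=\{1\}$ and $\cS_2=\{2,\dots,N\}$, we have $\cS_1^r=\{1\}$ and $\cS_2^r=\{r+2,\dots,N\}$. With Lemma~\ref{L:graph}, this shows $\ell(\{G\})=N-1$. Use $G$ on $\Omega$ and the corresponding digraph $H$ elsewhere, and let the adversaries play the split on $\Omega$ with constant values. If the series converges, then $\mu_k\leq\nu_*$ from some $k_0$ on. Lemma~\ref{L:slow}, applied to $\Omega\cap[k_0,\infty)$, gives an execution with $\Psi(\infty)>0$.
\end{proof}

Thus robustness on a set of times of density zero can suffice, as with $\mu_k=(k+1)^{-1/(N-1)}$. For $N\geq3$, robustness for an infinite total time need not suffice, as with $\mu_k=1/(k+1)$.

\section{\uppercase{Conclusion}}
For ARC-P under the $f$-fraction local model with $f<1/2$, uniform consensus holds exactly when every split is open for a uniformly positive time in windows of some fixed length. The crash, malicious, and Byzantine models differ only in which allies a split may use. When one digraph, or a family with nonincreasing duty cycles, is guaranteed only intermittently, the depth is the exact exponent in the worst-case criterion for consensus. Our lower bound uses a directed topology during the unguaranteed time. Finding the exponent when the topology must remain undirected, or must be a subgraph of a given network, is left open.

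\begin{thebibliography}{99}
\bibitem{Dolev} D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, ``Reaching approximate agreement in the presence of faults,'' \emph{J. ACM}, vol.~33, 1986.
\bibitem{ZS} H. Zhang and S. Sundaram, ``Robustness of information diffusion algorithms to locally bounded adversaries,'' in \emph{Proc. American Control Conf.}, 2012. arXiv:1110.3843.
\bibitem{HiCoNS} H. J. LeBlanc, H. Zhang, S. Sundaram, and X. Koutsoukos, ``Consensus of multi-agent networks in the presence of adversaries using only local information,'' in \emph{Proc. HiCoNS}, 2012. arXiv:1205.3676.
\bibitem{TCNS} H. J. LeBlanc and X. Koutsoukos, ``Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, 2018.
\bibitem{Source} H. J. LeBlanc, H. Zhang, S. Sundaram, and X. Koutsoukos, ``Resilient continuous-time consensus in fractional robust networks,'' arXiv:1303.2709, 2013.
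\bibitem{VTL} N. H. Vaidya, L. Tseng, and G. Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in \emph{Proc. ACM PODC}, 2012.
\bibitem{JSAC} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{AM} D. Angeli and S. Manfredi, ``On adversary robust consensus protocols through joint-agent interactions,'' arXiv:1901.02725, 2019.
\bibitem{Wen} G. Wen, Y. Lv, W. X. Zheng, J. Zhou, and J. Fu, ``Joint robustness of time-varying networks and its applications to resilient consensus,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{YI} L. Yuan and H. Ishii, ``Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays,'' arXiv:2411.09954, 2024.
\bibitem{Moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE CDC}, 2004.
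\bibitem{LFM} Z. Lin, B. Francis, and M. Maggiore, ``State agreement for continuous-time coupled nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol.~46, 2007.
\bibitem{SAJ} G. Shi, B. D. O. Anderson, and K. H. Johansson, ``Consensus over random graph processes: Network Borel--Cantelli lemmas for almost sure convergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015. arXiv:1112.1336.
\bibitem{CCP} C. Cicolani, E. Continelli, and C. Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.
\bibitem{Hajek} B. Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper. Res.}, vol.~13, 1988.
\bibitem{Morris} S. Morris, ``Contagion,'' \emph{Rev. Econ. Stud.}, vol.~67, 2000.
\bibitem{Stiebitz} M. Stiebitz, ``Decomposing graphs under degree constraints,'' \emph{J. Graph Theory}, vol.~23, 1996.
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, 1988.
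\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988, \S7.
\end{thebibliography}

\end{document}
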